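# ON THE LENGTH OF PIVOT SEQUENCES IN A CLASS OF LEAST-ELEMENT COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear complementarity problem with a Minkowski matrix of order $n$ is known to be solved within $2n$ simple principal pivots, from any start and under any pivot rule. We ask what remains of this fact when the variables also have upper bounds, as in the problems studied by Pang. For every irreducible tridiagonal Minkowski matrix, the worst case over bounds, constant vectors, starts and rules is shown to be $\Theta(n^3)$. One additional pair of nonzero entries can make this worst case exponential, and it is exponential for the five-point Laplacian on a square grid. For the matrix of Cheng's salary model, of odd order, we give data on which the least-index rule takes exponentially many pivots from the origin.

## 1. INTRODUCTION

Given $b,c\in R^n$ with $b>0$ and $D\in R^{n\times n}$, consider the problem $(b,c,D)$ of finding $x,y\in R^n_+$ such that

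$$(1.1)\qquad c+Dx+y\ge 0,\qquad b-x\ge 0,\qquad x^T(c+Dx+y)=y^T(b-x)=0 .$$

Pang [11] developed a least-element theory of (1.1) for Z-matrices $D$, together with an algorithm modelled on Chandrasekaran's [3]. He named three sources of such problems. These are Veinott's taut string [15], where $D$ is tridiagonal; the discretized Dirichlet problem with two obstacles [13]; and Cheng's salary model [5], where $D=nI-ee^T$.

The algorithms of Chandrasekaran and Pang both move variables between their bounds and a set of free variables, in a carefully chosen order. How much does the order matter? For Minkowski matrices without upper bounds it hardly matters at all. Foniok, Fukuda, Gärtner and Lüthi [7] proved that every sequence of simple principal pivots has length at most $2n$.

The other results known to us concern particular rules. Pang and Han [12] treat classes of quadratic programs with bounded variables on which parametric pivoting is strongly polynomial. Chen and Xia [4] bound Bard's rule on a class of ordinary complementarity problems defined by a norm condition. The classical exponential examples of Murty [10] and Fathi [6] have positive off-diagonal entries. We know of no earlier polynomial bound for arbitrary pivot sequences in (1.1), even for the taut string.

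Let $N(D)$ be the greatest length of a pivot sequence, taken over all $b$, $c$ and starting states; precise definitions follow in Section 2. We prove one result for each of Pang's three applications.

(i) If $D$ is a tridiagonal Minkowski matrix, then $N(D)\le 8n^3+4n^2+n$. If it is also irreducible, then $N(D)\ge \frac{2}{243}n^3-O(n^2)$.

(ii) Suppose that $D$ is a Minkowski matrix with symmetric zero pattern, and that its graph contains an induced tree with three legs of length $21k+7$. Then $N(D)\ge2^k$. In particular, $N(D)=2^{\Omega(n)}$ for the five-point Laplacian on a square grid with $n$ points.

(iii) For Cheng's matrix of order $2m+1$ there are data on which Murty's least-index rule [9], started at $x=0$, takes exactly $2^{m+2}-m-4$ pivots.

In the lower bounds (i) and (ii) we choose the start and the order of pivots. None of the lower bounds applies to Pang's own algorithm.

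Section 2 contains the definitions and shows that pivot sequences are finite for Minkowski matrices. Section 3 proves the cubic upper bound by plane geometry. Section 4 proves the lower bounds in (i) and (ii), and Section 5 treats Cheng's problem.

## 2. NOTATIONS, DEFINITIONS AND BASIC RESULTS

We write $e$ for the vector of ones and $e_i$ for the $i$th unit vector. A Z-matrix has nonpositive off-diagonal entries, and a P-matrix has positive principal minors. A matrix with both properties is a Minkowski matrix, written $D\in K$. We use the following standard facts [2].

**Proposition 2.1.** (i) If $D$ is a P-matrix and $x\ne0$, then $x_i(Dx)_i>0$ for some $i$.

(ii) If $D\in K$, then $D^{-1}\ge0$. If $D$ is also irreducible, all entries of $D^{-1}$ are positive.

A *state* is a vector $s\in\{-1,0,1\}^n$. The index $i$ is *free* if $s_i=0$ and *fixed with sign* $s_i$ otherwise. Define $x=x(s)$ and $w=w(s)=c+Dx$ by

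$$x_i=0\ \text{ if } s_i=-1,\qquad w_i=0\ \text{ if } s_i=0,\qquad x_i=b_i\ \text{ if } s_i=1 .$$

This is possible whenever the principal submatrix on the free indices is nonsingular.

A free index is *violated* if $x_i\notin[0,b_i]$, and a fixed index is violated if $s_iw_i>0$. If no index is violated, then $x$ and $y=\max(0,-w)$ solve (1.1). A *pivot* changes the state of one violated index: a free index is fixed at the bound that it violates, and a fixed index is freed. Thus $N(D)$ is the supremum of the number of pivots that can be made in succession.

Three elementary observations will be used for P-matrices.

* Scaling the columns of $D$ by positive numbers does not change $N(D)$.
* Neither does changing the sign of both row $i$ and column $i$, which amounts to replacing $x_i$ by $b_i-x_i$.
* Every principal submatrix satisfies $N(D_{II})\le N(D)$, because the other variables can be left fixed at zero.

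**Proposition 2.2.** Let $D\in K$. Let $s_i\neq0$, let $s'$ be obtained from $s$ by freeing $i$, and put $\delta=x_i(s)-x_i(s')$.

(i) The numbers $w_i(s)$ and $\delta$ have the same sign. Hence $s\to s'$ is a pivot if and only if $s_i\delta>0$, and $s'\to s$ is a pivot if and only if $s_i\delta<0$.

(ii) Let $D^Tq=e$. Every pivot strictly increases $\Omega(s)=-\sum_jq_js_jw_j(s)$. Consequently $N(D)<3^n$.

*Proof:* We have $x(s)-x(s')=\delta\omega$, where $\omega_i=1$, $\omega_j=0$ at the other indices fixed in $s$, and $(D\omega)_j=0$ at the indices free in $s$. Proposition 2.1 gives $\omega\ge0$ and $q>0$. Therefore $(D\omega)_j\le0$ for all $j\ne i$. Since $q^TD\omega=e^T\omega>0$, it follows that $(D\omega)_i>0$. As $w_i(s)=\delta(D\omega)_i$, this proves (i).

Next,

$$\Omega(s)-\Omega(s')=-s_i\delta\sum_j q_js_is_j(D\omega)_j ,$$

and the sum is at least $q^TD\omega>0$. Together with (i), this proves (ii). □

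Up to a constant, $\Omega$ equals $e^Tx+2q^Ty$, where $y_j=-w_j$ if $s_j=1$ and $y_j=0$ otherwise. This is an objective function of the linear program that Pang derives from Theorem 3.4 of [11], so part (ii) is a form of his observation. It shows that every pivot sequence can be continued to the solution.

The next fact is familiar for ordinary complementarity problems; compare [14].

**Proposition 2.3.** Let $D\in K$, and let $s'$ be obtained from $s$ by changing a set $S$ of violated indices simultaneously, each as in a pivot. Then a sequence of $|S|$ pivots leads from $s$ to $s'$.

*Proof:* Suppose $S\neq\emptyset$, and write $x,w$ and $x',w'$ for the vectors of the two states. Then $x'\ne x$, so $(x_i'-x_i)(w_i'-w_i)>0$ for some $i$. Necessarily $i\in S$. Let $s''$ be $s'$ with the change at $i$ undone.

If $i$ was freed, then $s_i(w_i'-w_i)<0$, whence $s_i(x_i-x_i')>0$. If $i$ was fixed, then $s_i'(x_i'-x_i)<0$, whence $s_i'w_i'<0$. In both cases $s''\to s'$ is a pivot by Proposition 2.2(i). Now apply induction to $S\setminus\{i\}$. □

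## 3. A CUBIC BOUND FOR TRIDIAGONAL MATRICES

**Theorem 3.1.** Let $D$ be a tridiagonal P-matrix with $d_{i,i+1}d_{i+1,i}\ge0$ for all $i<n$. In any pivot sequence, each index is pivoted at most $8n^2+4n+1$ times. Thus

$$N(D)\le 8n^3+4n^2+n .$$

The hypothesis covers tridiagonal Minkowski matrices and symmetric positive definite tridiagonal matrices. We shall represent states by polygonal strings, so that each pivot sweeps out a triangle. We then bound the number of times that a point of the plane can be swept.

Two ingredients have precedents. Van Leeuwen and Schoone [8] used a sum of small integer potentials, indexed by lines, to bound the uncrossing of a planar tour. Counts of tangents to a polygon appear in Banchoff [1].

**Reduction to a string.** By changing signs of rows and corresponding columns we may assume $D\in K$. A given finite pivot sequence is defined by finitely many strict inequalities, so it survives a small perturbation of $D$. We may therefore also assume that all $d_{i,i+1}$ and $d_{i+1,i}$ are negative.

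Put $g=D^{-1}(e_1+e_n)>0$ and

$$p_1=p_n'=1,\qquad p_i=-d_{i,i-1}g_{i-1}\quad(i>1),\qquad p_i'=-d_{i,i+1}g_{i+1}\quad(i<n).$$

Then $d_{ii}g_i=p_i+p_i'$. Choose $t_0<\dots<t_{n+1}$ with $p_i'(t_{i+1}-t_i)=p_i(t_i-t_{i-1})$. Set $\xi_i=(x+D^{-1}c)_i/g_i$ and $\xi_0=\xi_{n+1}=0$. We obtain

$$(3.1)\qquad w_i=p_i(t_i-t_{i-1})\left[\frac{\xi_i-\xi_{i-1}}{t_i-t_{i-1}}-\frac{\xi_{i+1}-\xi_i}{t_{i+1}-t_i}\right].$$

The *string* of a state is the polygonal line through the points $(t_i,\xi_i)$. The bounds $x_i=0$ and $x_i=b_i$ determine two points with abscissa $t_i$, which we call *pegs* of signs $-1$ and $1$. The two ends of the string are pegs of sign $0$. There are $2n+2$ pegs, and the sign of a peg $V$ is denoted by $s_V$.

By (3.1), the string is straight at free indices. Its *vertices* are defined to be the two ends and the pegs selected by the fixed indices.

A pivot inserts or deletes a vertex $B$ between neighboring vertices $A$ on the left and $C$ on the right. Let $\eta=1$ if $B$ lies above the chord $AC$, and $\eta=-1$ if it lies below. By Proposition 2.2(i), $B$ is not on the chord, and

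$$(3.2)\qquad \eta=-s_B\ \text{ for an insertion},\qquad \eta=s_B\ \text{ for a deletion}.$$

We say that the pivot *sweeps* the interior of the triangle $ABC$.

**Integer potentials.** Write $m_{AB}$ for the slope of $AB$. Let $m^-(V)$ and $m^+(V)$ be the slopes of the string to the left and right of a vertex $V$. For a real function $\theta$ on the pegs define

$$\Phi_\theta=\sum_V s_V\Big(\big[m^+(V)>\theta(V)\big]-\big[m^-(V)>\theta(V)\big]\Big).$$

The sum runs over the vertices other than the ends. A bracket equals $1$ if the enclosed statement holds and $0$ otherwise. We say that a number *separates* two slopes if exactly one of them exceeds it.

**Lemma 3.2.** Consider a pivot with triangle $ABC$. Let $\alpha,\beta,\gamma\in\{0,1\}$ indicate, respectively, whether

* $\theta(A)$ separates $m_{AB}$ and $m_{AC}$;
* $\theta(B)$ separates $m_{AB}$ and $m_{BC}$;
* $\theta(C)$ separates $m_{AC}$ and $m_{BC}$.

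Then the pivot changes $\Phi_\theta$ by

$$(3.3)\qquad (1-s_As_B)\alpha+(1-s_Bs_C)\gamma-(\alpha+\gamma-\beta).$$

If $\theta$ is constant, then $\alpha+\gamma-\beta=0$, so $\Phi_\theta$ does not decrease.

*Proof:* We have $m_{AB}>m_{AC}>m_{BC}$ if $\eta=1$, and the reverse inequalities if $\eta=-1$. Only the terms at $A$, $B$ and $C$ are affected by the pivot. The value of $\Phi_\theta$ with $B$, minus its value without $B$, is therefore

$$\eta\,(s_A\alpha-s_B\beta+s_C\gamma).$$

This remains correct when $A$ or $C$ is an end, since ends have sign $0$. By (3.2), the change is $\beta-s_As_B\alpha-s_Bs_C\gamma$ for insertions and deletions alike. This is (3.3). For constant $\theta$, the ordering of the three slopes gives $\beta=\alpha+\gamma$. □

A pivot with $s_A=s_B=s_C$ leaves every potential with constant $\theta$ unchanged. To detect such pivots we let the threshold depend on the peg.

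Call a point $Q$ *generic* if it lies on no line through two pegs and on no vertical line through a peg. For such a point put $\theta_Q(V)=m_{VQ}$. Then $\Phi_{\theta_Q}$ is a signed count of the tangents from $Q$ to the string.

**Lemma 3.3.** For $\theta=\theta_Q$, the number $\alpha+\gamma-\beta$ equals $2$ if the pivot sweeps $Q$, and $0$ otherwise.

*Proof:* Write $Q=\lambda_AA+\lambda_BB+\lambda_CC$ with coefficients summing to one. None of them is zero. The vectors $B-A$, $C-A$ and $C-B$ have positive abscissas, and

$$\begin{aligned}
Q-A&=\lambda_B(B-A)+\lambda_C(C-A),\\
C-Q&=\lambda_A(C-A)+\lambda_B(C-B),\\
Q-B&=-\lambda_A(B-A)+\lambda_C(C-B).
\end{aligned}$$

A combination of two such vectors has slope strictly between theirs exactly when its two coefficients have the same sign. Hence

$$\alpha=[\lambda_B\lambda_C>0],\qquad \gamma=[\lambda_A\lambda_B>0],\qquad 1-\beta=[\lambda_A\lambda_C>0].$$

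If $Q$ is inside the triangle, all three products are positive. Otherwise the coefficients have mixed signs, and exactly one product is positive. □

**Lemma 3.4.** In any pivot sequence, a generic point $Q$ is swept at most $n(2n+1)$ times.

*Proof:* For each peg $W$, let $\Phi^W$ be the potential with the constant threshold $m_{WQ}$. Put

$$\Psi=\sum_W\Phi^W-\Phi_{\theta_Q}.$$

Consider a pivot with triangle $ABC$, and let $\alpha,\gamma$ be its indicators for $\theta_Q$. By Lemma 3.2, no $\Phi^W$ decreases. Moreover, $\Phi^A$ increases by at least $(1-s_As_B)\alpha$, and $\Phi^C$ increases by at least $(1-s_Bs_C)\gamma$. These gains cover the first two terms of (3.3) for $\Phi_{\theta_Q}$. By Lemma 3.3, $\Psi$ never decreases, and it increases by at least $2$ whenever $Q$ is swept.

The sum $\sum_W\Phi^W$ has one term in $\{-1,0,1\}$ for each pair of an interior vertex $V$ and a peg $W$. Subtracting $\Phi_{\theta_Q}$ removes the terms with $V=W$. Thus $|\Psi|\le n(2n+1)$, and the lemma follows. □

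*Proof of Theorem 3.1:* Fix a peg $B$ other than an end, and consider the triangles of all pivots that insert $B$. By (3.2), their chords all pass on the same side of $B$. A short open vertical segment starting at $B$ therefore lies in the interior of every one of them. The intersection of these interiors is open and nonempty, so it contains a generic point.

By Lemma 3.4, $B$ is inserted at most $n(2n+1)$ times. Each index has two pegs, so it is fixed at most $2n(2n+1)$ times. It is freed at most once more than it is fixed. □

Proposition 2.3 now gives a bound for block methods.

**Corollary 3.5.** Let $D$ be as in Theorem 3.1. Any method that repeatedly pivots on a nonempty set of violated indices solves $(b,c,D)$. The sizes of its sets add up to at most $8n^3+4n^2+n$.

*Example:* The sign hypothesis cannot be dropped. After translating the variables, take $-1\le x_1,x_2\le1$, $w_1=x_1+2x_2$ and $w_2=-2x_1+x_2$. The matrix is a P-matrix, and

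$$(1,1)\to(0,1)\to(-1,1)\to(-1,0)\to(-1,-1)$$

is a pivot sequence of states. Its negative completes a cycle.

## 4. LONG PIVOT SEQUENCES

In the constructions of this section $D\in K$ has a symmetric zero pattern. Its graph joins distinct indices $i$ and $j$ when $d_{ij}\ne0$. After scaling the columns by the entries of $D^{-1}e$, we may assume $De\ge0$.

We take $b=2a$ and $c=-Da$ with $a>0$, and translate $x$ by $a$. Then the bounds are $-a\le x\le a$, we have $w=Dx$, and a fixed index has the value $s_ia_i$.

A fixed index $j\ne i$ is *visible* from $i$ if some path from $i$ to $j$ has only free interior vertices. Let $J$ be the set of visible indices. Let $I$ be the component of $i$ in the subgraph induced by $i$ and the free indices. If $i$ is free, or is made free, then $x_I=-D_{II}^{-1}D_{IJ}x_J$. By Proposition 2.1(ii) and $De\ge0$, the resulting value of $x_i$ is

$$(4.1)\qquad \hat x_i=\sum_{j\in J}\omega_js_ja_j,\qquad \omega_j>0,\qquad \sum_{j\in J}\omega_j\le1 .$$

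Only finitely many weights $\omega_j$ occur, and they do not depend on $a$. Let $\kappa$ be the smallest, and choose $0<\varepsilon<\kappa/2$. We shall give each index a positive integer *rank* $\rho_i$ and put $a_i=\varepsilon^{\rho_i}$.

**Lemma 4.1.** (a) Suppose that $j$ is visible from $i$ and has smaller rank than $i$ and all other visible indices. If $i$ is free, a pivot fixes it with sign $s_j$. If $s_i=-s_j$, a pivot frees it.

(b) Suppose that $i$ is fixed and that every index visible from it has either the opposite sign or a larger rank. Then a pivot frees $i$.

*Proof:* In case (a), formula (4.1) gives

$$s_j\hat x_i\ge(\kappa-\varepsilon)a_j>\varepsilon a_j\ge a_i.$$

In case (b) it gives $s_i\hat x_i\le\varepsilon a_i<a_i$. Apply Proposition 2.2(i). □

We first show that the exponent in Theorem 3.1 is correct.

**Theorem 4.2.** Let $D$ be any irreducible tridiagonal Minkowski matrix of order $n\ge18$, and let $r=\lfloor n/9\rfloor$. Then $N(D)\ge6r^2(r-1)$.

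*Proof:* The first $3r$ indices form the left block, and the last $3r$ form the right block. In each block assign the ranks $1,\dots,3r$ from left to right. The remaining *middle* indices, of which there are at least $3r$, have rank $3r+1$.

A block *holds a word at offset $k$* if its indices of ranks $k+1,\dots,k+r$ are fixed with alternating signs and all other indices of the problem are free. Call these fixed indices *letters*. For $k\le2r-2$, we shall transfer the word to offset $k+2$ in the other block.

The *copy* of a letter of rank $\rho$ is the index of rank $\rho+2$ in the other block. Treat the letters in order, beginning with the one nearest the middle. When the current letter has rank $\rho$, the preceding copy, if any, has rank $\rho+1$ or $\rho+3$. It lies farther from the middle than the current copy. For the current letter do the following.

1. Unless it is the first letter, free the middle indices, beginning with the one nearest to it. They carry the sign of the preceding letter.
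2. Fix its copy with its own sign.
3. Unless it is the last letter, fix the middle indices with its sign, beginning with the one farthest from it.
4. Free the letter.

At each move in steps 1–3, the current letter is visible from the index being changed. Any other visible index is a middle index, the preceding copy or the current copy. All of these have larger rank than the current letter, so Lemma 4.1(a) applies.

In step 4, a visible index is either the next letter, which has the opposite sign, or an index of larger rank. So Lemma 4.1(b) applies.

Steps 1 and 3 contribute at least $6r(r-1)$ pivots to each transfer. Starting at offset $0$, we can make $r$ transfers. □

At a branch point of the graph, a word can be copied in two directions at once. A *tripod with legs of length $\ell$* is a tree consisting of a center and three disjoint paths of $\ell$ vertices, each attached to the center by one end.

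**Theorem 4.3.** Let $D\in K$ have a principal submatrix with symmetric zero pattern whose graph is a tripod with legs of length $21k+7$. Then $N(D)\ge2^k$.

*Proof:* We may assume that $D$ is this submatrix. Divide each leg into $3k+1$ *zones* of seven consecutive indices, numbered from the outer end toward the center. The six outer indices of zone $j$ have rank $j$. The innermost index of each zone is its *seal*. The seals and the center have rank $3k+2$, and the center always remains free.

A zone holds a *word of length $r$*, where $1\le r\le6$, if

* its $r$ outermost indices, the letters, are fixed with alternating signs;
* its seal is fixed with the sign opposite to that of the innermost letter;
* its other indices are free.

Call a state *tidy* if every zone holds a word or is entirely free. The *top* of a leg is its fixed index nearest the center, if there is one. In a tidy state every top is a seal.

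*Erasing and copying.* Consider a tidy state in which all zones numbered above $j$ are free. Choose one or two *source* legs that hold words in zone $j$. We erase these words one after the other, each by freeing its seal and then its letters from the inside outward. Each letter in turn becomes the top of its leg, and this produces a sequence of signs.

Suppose that $j\le 3k$ and that this sequence has an alternating subsequence of length $r+1$, where $r\le6$. Then during the erasure we can also write a word of length $r$ in zone $j+1$ of every other leg. While the $\nu$th letter of the subsequence is a top, we use its sign to fix the $\nu$th letter of each new word if $\nu\le r$, and the seal if $\nu=r+1$.

All these moves are pivots, whether or not words are written. Indeed, the tops of the two legs not currently being erased are always seals or letters of rank $j+1$. The three kinds of move are then justified as follows.

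* When a source seal is freed, the innermost letter of its word has the opposite sign and is the only visible index of rank at most $j$. Lemma 4.1(a) applies.
* When a new letter or seal is fixed, exactly the tops are visible from it. The current source letter is the only top of rank at most $j$. Lemma 4.1(a) applies.
* When a source letter is freed, the next fixed index on its leg, if any, is a letter of opposite sign or a seal. The other tops have larger rank. Lemma 4.1(b) applies.

*The recursion.* We prove the following assertion by induction on $h$.

> Suppose that a tidy state has a word of length $5$ in zone $j$ of some leg, that all zones numbered above $j$ are free, and that $j+3h\le3k+1$. Then there is a sequence of at least $2^h$ pivots whose only net effect is to erase that word.

For $h=0$, erase the word. For $h>0$, call its leg $X$ and the other legs $Y$ and $Z$, and proceed in three steps.

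1. Erase the word on $X$, writing words of length $4$ in zone $j+1$ of $Y$ and $Z$.
2. Erase these two words, writing a word of length $6$ in zone $j+2$ of $X$. This is possible because two alternating sequences of length $4$, placed end to end, contain an alternating subsequence of length $7$.
3. Erase this word, writing words of length $5$ in zone $j+3$ of $Y$ and $Z$.

The state is again tidy. The induction hypothesis applies first to the new word on $Y$ and then to the one on $Z$. This gives at least $2\cdot2^{h-1}$ pivots and proves the assertion.

Finally, start with a single word of length $5$ in zone $1$ and take $h=k$. □

*Remark 1.* Take the tripod matrix with $-1$ on the edges, $3$ on the diagonal at the center, and $2$ elsewhere on the diagonal. It is a symmetric Minkowski matrix of order $63k+22$. Number two legs and the center along a path, and then number the third leg. The matrix is now tridiagonal except for one symmetric pair of entries, yet $N(D)\ge2^k$.

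**Corollary 4.4.** Let $D$ be the five-point Dirichlet Laplacian on a square grid with at least $2R+1$ points on a side, where $R\ge4$. Then

$$N(D)\ge2^{\lfloor (R^2-14)/42\rfloor}.$$

*Proof:* Choose coordinates so that the grid contains $\{-R,\dots,R\}^2$. Take the rows $\{(u,v):2\le u\le R\}$ for even $v$ with $0\le v\le R$. Join consecutive rows by the points $(R,1),(2,3),(R,5),\dots$, and add the point $(1,0)$. The result is an induced path with at least $R^2/2$ vertices.

This path and its rotations through $90^\circ$ and $180^\circ$ about the origin are disjoint, and no edge joins two of them. With the origin they form an induced tripod. Shorten its legs as necessary and apply Theorem 4.3. □

*Remark 2.* For this matrix no scaling is needed, and $\kappa\ge4^{-n}$. Indeed, the weights in (4.1) are values of nonnegative discrete harmonic functions, which fall by a factor of at most $4$ along an edge leading to a free index. Hence $b$ and $c$ can be chosen with binary length polynomial in $n$.

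## 5. CHENG'S SALARY PROBLEM

Cheng's problem, in the form (4.3) of [11], is to minimize $z^TDz$ subject to $Z^0\le z\le Z^1$, where $D=nI-ee^T$. It becomes $(b,c,D)$ on putting $x=z-Z^0$, $b=Z^1-Z^0$ and $c=DZ^0$. The matrix is singular, but its proper principal submatrices are Minkowski. Every state with a fixed index is therefore well defined.

Here $w_i=n(z_i-\mu)$, where $\mu$ is the mean of $z$. Free variables equal $\mu$, so $\mu$ is also the mean of the fixed variables. An index $i$ is violated

* at its lower bound if $\mu>Z_i^0$;
* at its upper bound if $\mu<Z^1_i$;
* when free if $\mu\notin[Z_i^0,Z_i^1]$.

The *least-index rule* always pivots on the smallest violated index.

**Theorem 5.1.** Let $n=2m+1\ge3$. Put

$$\tau_k=-(m+3)^k,\qquad M=(m+3)^{m+1},\qquad S=-\sum_{k=1}^m\tau_k,$$

and take the bounds

$$-M\le z_{2k-1}\le\tau_k,\qquad \tau_k\le z_{2k}\le1\qquad(k=1,\dots,m),\qquad S\le z_n\le S+1 .$$

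Started with all variables at their lower bounds, the least-index rule takes exactly $2^{m+2}-m-4$ pivots.

*Proof:* Call the indices $2k-1,2k$ the $k$th *pair*. Say that it is *down* in the state $(0,-1)$ and *up* in the state $(1,0)$. In either case it contributes exactly one fixed value, namely $\tau_k$. Thus $\mu=0$ whenever $z_n=S$ and every pair is down or up.

Every value of $\mu$ met below lies in $(-M,0]$. In this range the index $n$ is not violated. A down pair has no violation if $\mu<\tau_k$, and an up pair has none if $\mu>\tau_k$.

At first the rule frees $1,3,\dots,2m-1$ in order. Indeed, while $j\ge1$ of these indices remain at $-M$, we have

$$-M<\mu=-\frac{jM}{j+m+1}\le-\frac{M}{m+2}<\tau_m ,$$

so exactly these $j$ indices are violated. After $m$ pivots all pairs are down.

Suppose now that pairs $1,\dots,k$ are down and that each later pair is down or up. We claim that the next $T_k$ pivots involve only the first $k$ pairs and leave them all up, where

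$$T_0=0,\qquad T_k=2T_{k-1}+2k .$$

By induction, the first $T_{k-1}$ pivots put pairs $1,\dots,k-1$ up. Since $\mu=0$, the index $2k-1$ is then fixed at its upper bound. This gives

$$(5.1)\qquad \mu=\frac{\tau_k}{m+2},\qquad\text{so that}\qquad \tau_k<\mu<\tau_j\quad(j<k).$$

The pairs $j=1,\dots,k-1$ now go down in order, with two pivots each. First $2j-1$ is freed, which gives

$$\mu=\frac{\tau_k-\tau_j}{m+1}<\tau_j .$$

No index smaller than $2j$ is violated, so $2j$ is fixed at its lower bound. This restores (5.1).

The least violated index is now $2k$. Freeing it puts pair $k$ up and restores $\mu=0$. Another $T_{k-1}$ pivots put the earlier pairs up. The total is $2T_{k-1}+2(k-1)+2$, as claimed.

The recursion gives $T_m=2^{m+2}-2m-4$. After $m+T_m$ pivots all pairs are up, and no index is violated. □

*Remark 3.* Since $De=0$, the same constant may be added to all bounds to make them positive. All comparisons in the proof are strict. Hence, with the same $b$ and $c$, the same sequence occurs for the Minkowski matrix $D+\varepsilon I$ when $\varepsilon>0$ is small.

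*Remark 4.* Theorem 3.1 covers Minkowski matrices whose graph is a path, and Theorem 4.3 shows that a single vertex of degree three can give exponential behavior. We have not determined the order of $N(D)$ when the graph is a cycle.
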